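\documentclass[11pt,a4paper]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm}
\usepackage{mathptmx,amssymb}
\usepackage{microtype}
\usepackage{enumitem}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Sym}{\mathbb S}
\newcommand{\E}{\mathbb E}
\newcommand{\cS}{\mathcal S}
\newcommand{\cX}{\mathcal X}
\newcommand{\cT}{\mathcal T}
\newcommand{\cG}{\mathcal G}
\newcommand{\one}{\mathbf 1}
\newcommand{\bt}{\mathbf t}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Dl}{\underline{\Delta}}
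\newcommand{\Du}{\overline{\Delta}}
\newcommand{\nrm}[1]{\|#1\|_{4\to4/3}}

\title{The positive-semidefinite structural margin:\\ a fourth-root barrier and a matching certificate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Frobenius distance from a $p\times p$ covariance matrix to the matrices with at most $d$ nonzero off-diagonal entries per row is computable by $b$-matching. Farn\`e uses it as the \emph{margin} by which a first latent factor is necessary, and brackets the corresponding distance when the sparse matrix must also be positive semidefinite. We determine how narrow such a bracket can be made in polynomial time. For $d$ above an absolute constant, fixed or at most $p^\gamma$ with $\gamma<1$, approximating the positive-semidefinite margin within a factor $c\,d^{1/4}$ is NP-hard, even for positive definite input. For all $d\ge1$ and all $p$, a semidefinite relaxation approximates it within $C\,d^{1/4}$, and randomised rounding attains this order without exceeding the degree budget. By comparison, the $b$-matching bound can lose a factor of order $\sqrt p$ for each fixed $d\ge2$, and the best repair on the $b$-matching support a factor of order $\sqrt d$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the barrier for large fixed $d$ persists for efficient confidence bounds and estimators based on polynomially many Gaussian observations.
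\end{abstract}

\section{Introduction}

A sparse covariance model imposes two constraints, each of which is easy on its own. The nearest positive semidefinite matrix in Frobenius norm is obtained by discarding negative eigenvalues \citep{Higham1988}. The nearest symmetric matrix with at most $d$ nonzero off-diagonal entries per row is obtained from a maximum-weight $b$-matching \citep[Theorem~4.2]{FarneA}. The two operations interfere: zeroing entries preserves positive definiteness for all inputs only if the retained graph is a disjoint union of cliques \citep{GuillotRajaratnam2012}. Estimators usually reconcile them through a convex penalty \citep{Rothman2012,XueMaZou2012} or by shrinkage on a support chosen beforehand \citep{Choi2019}.

In the theory of structural latent dimension, the distance to the intersection of the two classes is itself the target. It measures how badly a covariance matrix fails to be explained by residual dependence alone. \citet[Proposition~4.10]{FarneA} bounds it below by the $b$-matching value and above by a scalar diagonal shift, and mentions an optimised diagonal shift as a refinement; the same bounds appear in \citet{FarneB}. Their width relative to the margin is not quantified there. We know of no earlier approximation ratio or inapproximability result for this distance.

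We show that, unless $\mathrm P=\mathrm{NP}$, the best ratio attainable in polynomial time has exact order $d^{1/4}$ for large fixed $d$. It does not depend on the dimension and contains no logarithm. Both halves of the proof rest on the same phenomenon: making a star with $d$ leaves positive semidefinite through its diagonal costs $d^{1/4}$ times its Frobenius norm (Example~\ref{ex:star}). The lower bound forces this cost on a constant fraction of the stars in a construction whenever a matching problem has no near-perfect solution. The upper bound shows that random rounding never costs more than stars do.

Several tools are borrowed. Encoding exact covers as sparse solutions of linear systems goes back at least to \citet{Natarajan1995}, and tying copies of a variable together by an expander to \citet{PapadimitriouYannakakis1991}. The relaxation is a perspective reformulation \citep{FrangioniGentile2006,GunlukLinderoth2010}; randomised rounding of such relaxations is used for regression by \citet{Pilanci2015}. Unbiased entrywise sampling is due to \citet{AchlioptasMcSherry2007}. Its error in norms other than the spectral norm is studied by \citet{GittensTropp2009}, and general $\ell_p\to\ell_q$ bounds up to logarithms are given by \citet{Adamczak2024}. Extracting diagonal weights from Grothendieck's inequality is also a familiar device \citep{LeLevinaVershynin2017}.

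\paragraph{Results and organisation.}
\begin{enumerate}[leftmargin=1.5em]
\item Section~\ref{sec:setting} measures the existing certificates. On covariance matrices the $b$-matching bracket has worst-case ratio of order $\sqrt p$ for fixed $d\ge2$, and optimal repair of the $b$-matching support loses order $\sqrt d$ (Proposition~\ref{prop:old}).
\item Section~\ref{sec:hard} proves that the ratio $c_0d^{1/4}$ is NP-hard to achieve when $d_0\le d\le p^\gamma$, where $c_0,d_0$ are absolute constants and $\gamma<1$ is fixed (Theorem~\ref{thm:hard}). The result persists when input and competitor obey common two-sided eigenvalue bounds (Corollary~\ref{cor:floor}).
\item Section~\ref{sec:upper} gives a certificate of ratio $C_0d^{1/4}$ for every symmetric input and every $d\ge1$ (Theorem~\ref{thm:round}). The order is exact for this certificate, with no complexity assumption (Proposition~\ref{prop:gap}), and the guarantee extends to finite fields of matrices with a shared support (Proposition~\ref{prop:field}).
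\item Section~\ref{sec:stat} derives a confidence bound and an oracle inequality (Proposition~\ref{prop:oracle}). For fixed $d\ge d_0$, their leading factor is of optimal order among efficient procedures unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Proposition~\ref{prop:stat}). Section~\ref{sec:open} lists what remains open.
\end{enumerate}

\paragraph{Notation.}
We work in the real symmetric matrices $\Sym^p$, and $\dist$ always refers to the Frobenius norm $\|\cdot\|_F$. The spectral norm is $\|\cdot\|_2$ and the largest absolute entry is $\|\cdot\|_{\max}$. For an edge $e=\{i,j\}$, $i\ne j$, we write $A_e=A_{ij}$. The \emph{support} of $A\in\Sym^p$ is the graph of edges with $A_e\ne0$, and $\Omega_E$ is the subspace of matrices with support in $E$, the diagonal being unrestricted. For vectors, $\|\cdot\|$ is Euclidean and $\|\cdot\|_0$ counts nonzero entries. The letters $c,C$ denote positive absolute constants that may change between occurrences; $c_0,C_0,d_0$ are fixed absolute constants.

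\section{The margin and its existing certificates}\label{sec:setting}

For an integer $d\ge1$, let $\cS_d$ consist of the matrices in $\Sym^p$ whose support has maximum degree at most $d$, and let $\cS_d^+=\{S\in\cS_d:S\succeq0\}$.

\begin{definition}
The \emph{unconstrained margin} and the \emph{positive-semidefinite margin} of $Y\in\Sym^p$ are
\[
\Delta(Y)=\dist(Y,\cS_d),\qquad \Delta^+(Y)=\dist(Y,\cS_d^+).
\]
A \emph{bracket} is a pair of functions $\Dl\le\Delta^+\le\Du$. It has \emph{ratio} $\theta$ on a class of inputs if $\Du\le\theta\Dl$ on that class.
\end{definition}

These are the margins $\Delta_1$ of \citet{FarneA} for the competing classes $\cS_d$ and $\cS_d^+$. The cost of restoring semidefiniteness without changing the support is bounded by the \emph{diagonal cost}
\[
\nu(A)=\min\{\|\Lambda\|_F:\ \Lambda\ \text{diagonal},\ A+\Lambda\succeq0\}.
\]

\begin{lemma}\label{lem:nu}
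The function $\nu$ is subadditive and positively homogeneous, and it vanishes on positive semidefinite matrices. If $A\in\cS_d$, then $\nu(A)\le\sqrt{d+1}\,\|A\|_F$.
\end{lemma}

\begin{proof}
The first assertions hold because the positive semidefinite matrices form a convex cone. With $\Lambda_{ii}=\sum_j|A_{ij}|$, the matrix $A+\Lambda$ is diagonally dominant with nonnegative diagonal, and $\Lambda_{ii}^2\le(d+1)\sum_jA_{ij}^2$.
\end{proof}

\begin{example}[the star]\label{ex:star}
Let $A$ be the adjacency matrix of a star with $d$ leaves, so $\|A\|_F=\sqrt{2d}$. By symmetry and convexity, an optimal shift equals $a$ at the centre and $b$ at every leaf. It is feasible when $a,b\ge0$ and $ab\ge d$. Minimising $a^2+db^2$ gives $\nu(A)=\sqrt2\,d^{3/4}=d^{1/4}\|A\|_F$.
\end{example}

Let $E$ be an optimal $b$-matching for $Y$, that is, a graph of maximum degree at most $d$ maximising $\sum_{e\in E}Y_e^2$. Let $Y_E$ be the projection of $Y$ onto $\Omega_E$, so that $\|Y-Y_E\|_F=\Delta(Y)$. The lower certificate of \citet{FarneA} is $\Delta$. The three upper bounds considered there, evaluated at $E$, are
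\[
\Du_{\rm scal}^2=\Delta^2+p\,[-\lambda_{\min}(Y_E)]_+^2,\qquad
\Du_{\rm diag}^2=\Delta^2+\nu(Y_E)^2,\qquad
\Du_{\rm supp}=\dist\big(Y,\{S\in\Omega_E:S\succeq0\}\big),
\]
and $\Delta\le\Delta^+\le\Du_{\rm supp}\le\Du_{\rm diag}\le\Du_{\rm scal}$. If $d=1$ and $Y\succeq0$, all five agree, since $Y_E$ is then a direct sum of principal submatrices of $Y$.

\begin{proposition}\label{prop:old}
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item For every $Y$, $\Du_{\rm diag}\le\sqrt{8d+5}\,\Delta^+$. For $Y\succeq0$, $\Du_{\rm scal}\le\sqrt{p+1}\,\Delta$.
\item For $d\ge2$ and $p\ge3$ there are $Y\succ0$ and $\zeta>0$ with $\Delta\le2\zeta$ and $\Delta^+\ge(\sqrt{p/(d+3)}-2)\zeta$.
\item For $d\ge4$ and $p=2d-2$ there are $Y\succ0$ and $\zeta>0$ with $\Delta^+\le5\zeta$ and $\Du_{\rm supp}\ge(\sqrt{d/5}-2)\zeta$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) If $S^*$ attains $\Delta^+$, then $Y_E-S^*\in\cS_{2d}$ has norm at most $2\Delta^+$. Lemma~\ref{lem:nu} gives $\nu(Y_E)\le\nu(Y_E-S^*)\le2\sqrt{2d+1}\,\Delta^+$. If $Y\succeq0$, then $Y_E\succeq-\|Y-Y_E\|_2I\succeq-\Delta I$.

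(ii) Let $L$ be the Laplacian of the $p$-cycle. Take $0<\zeta\le1/10$ no larger than half its least positive eigenvalue, and put
\[
A=L-\zeta I,\qquad Y^{(p)}=A+\frac{2\zeta}p\one\one^\top\succeq\zeta I .
\]
Since $A\in\cS_2$, we have $\Delta(Y^{(p)})\le2\zeta$. For $S\in\cS_d^+$, the matrix $S-A$ has at most $(d+3)p$ nonzero entries, and their sum is $\one^\top S\one+\zeta p\ge\zeta p$. Hence $\|S-A\|_F\ge\zeta\sqrt{p/(d+3)}$, and the triangle inequality gives the claim.

(iii) Border $Y^{(d)}$ by $d-2$ new coordinates with diagonal block $10\zeta I$, all entries between old and new coordinates being $3\zeta/d$. The off-diagonal block has spectral norm at most $3\zeta$, so the resulting $Y$ is positive definite. Deleting that block shows $\Delta^+(Y)\le3\sqrt2\,\zeta$.

To identify $E$, charge the weight $Y_e^2$ of an old--new edge to its old endpoint, and split that of an old--old edge equally. At an old vertex, the two cycle edges and the $d-2$ old--new edges carry strictly larger charges than every other edge. These edges form a $d$-regular graph, which is therefore the unique optimal $b$-matching. The old block of any positive semidefinite $S\in\Omega_E$ lies in $\cS_2^+$, so (ii) with budget $2$ and dimension $d$ bounds $\Du_{\rm supp}$.
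\end{proof}

Choosing the support first and repairing afterwards thus loses order $\sqrt d$, however the repair is done. We now turn to what any efficient method must lose.

\section{A lower bound for all efficient brackets}\label{sec:hard}

An instance of three-dimensional matching consists of disjoint $n$-element sets $\cX_1,\cX_2,\cX_3$ and a set of triples $\cT\subseteq\cX_1\times\cX_2\times\cX_3$. A \emph{matching} is a set of pairwise disjoint triples. We use two published facts.

\begin{enumerate}[label=(F\arabic*),leftmargin=2.8em]
\item There are absolute constants $K$ and $\epsilon>0$ with the following property \citep{Kann1991,Petrank1994}. Among instances in which every element lies in at least one and at most $K-1$ triples, it is NP-hard to distinguish \emph{perfect} instances, which have a matching of size $n$, from \emph{deficient} ones, in which every matching has size at most $(1-\epsilon)n$. We may take $K\ge11$ an integer and $\epsilon\le1/2$.
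\item There is an absolute constant $h>0$ such that, for every perfect square $N$, one can construct in polynomial time a graph $G_N$ on $[N]=\{1,\dots,N\}$ of maximum degree at most $8$ in which every set $U$ with $|U|\le N/2$ has at least $h|U|$ outgoing edges \citep[Section~8]{Hoory2006}.
\end{enumerate}
Applying (F2) to the level sets above and below a median $m$ of $f\in\mathbb R^N$, and integrating, gives
\begin{equation}\label{eq:poincare}
h\sum_l|f_l-m|\le\sum_{\{l,l'\}\in G_N}|f_l-f_{l'}|.
\end{equation}
Throughout this section $d$ exceeds a sufficiently large absolute constant, and $N$ is the largest perfect square with $3N+1\le d$. In particular $d\le3.1N$.

\subsection{A sparse linear system}

Let $\cG=\cT\cup\cX_2\cup\cX_3$. We regard $x\in\mathbb R^{\cG\times[N]}$ as having one \emph{group} of $N$ entries for each $j\in\cG$. Let $H$ be the matrix whose rows are the linear forms
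\begin{align*}
&\textstyle\sum_{t\ni g}x_{t,l} && (g\in\cX_1,\ l\in[N]),\\
&\textstyle x_{v,l}-\sum_{t\ni v}x_{t,l} && (v\in\cX_2\cup\cX_3,\ l\in[N]),\\
&x_{j,l}-x_{j,l'} && (j\in\cG,\ \{l,l'\}\in G_N,\ l<l').
\end{align*}
Its entries lie in $\{0,\pm1\}$, with at most $K$ nonzero entries in any row or column. The total number $q$ of its rows and columns satisfies $6nN\le q\le CnN$.

For $g\in\cX_1$, let $b_g$ be the indicator of the $N$ rows $(g,l)$. For $t=(g,v,v')\in\cT$, let $\chi_t$ be the indicator of the three groups $t,v,v'$. Then $H\chi_t=b_g$. The next lemma is a robust converse.

\begin{lemma}\label{lem:robust}
Let $\eta=h/\{80(h+K)\}$ and $g\in\cX_1$. If $\|x\|_0\le3.1N$ and $\|Hx-b_g\|_1\le\eta N$, there is a triple $t=(g,v,v')\in\cT$ such that $x$ is nonzero on more than half of each of the groups $t,v,v'$.
\end{lemma}

\begin{proof}
Let $m_j$ be a median of group $j$, and let $\bar x$ equal $m_j$ throughout that group. By \eqref{eq:poincare}, $\|x-\bar x\|_1\le\eta N/h\le N/80$. Therefore $\|H\bar x-b_g\|_1\le(1+K/h)\eta N=N/80$, which reads
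\begin{equation}\label{eq:medians}
\sum_{g'\in\cX_1}\Big|\sum_{t\ni g'}m_t-1_{\{g'=g\}}\Big|+\sum_{v\in\cX_2\cup\cX_3}\Big|m_v-\sum_{t\ni v}m_t\Big|\le\frac1{80}.
\end{equation}
Every triple meets each $\cX_k$ once. Hence each of the sums $\sum_{t\ni g}m_t$, $\sum_{v\in\cX_2}m_v$ and $\sum_{v\in\cX_3}m_v$ is at least $79/80$.

A group with nonzero median has at least $N/2$ nonzero entries, so at most six medians are nonzero. There are thus $t\ni g$, $v\in\cX_2$ and $v'\in\cX_3$ with $m_t,m_v,m_{v'}\ge1/8$. A zero of $x$ in one of these three groups contributes at least $1/8$ to $\|x-\bar x\|_1$, so each of them contains at most $N/10$ zeros.

At most $3.1N-2.7N<N/2$ nonzero entries remain for the other groups, so all other medians vanish. If $v\notin t$, the term of $v$ in \eqref{eq:medians} would be $m_v\ge1/8$, which is impossible. The same applies to $v'$, so $t=(g,v,v')$.
\end{proof}

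\subsection{From the system to a covariance matrix}

The matrix acts on vectors $w=(u,y,\alpha,\beta,\pi)$. Here $u$ is indexed by the columns of $H$ and $y$ by its rows, $\alpha$ and $\beta$ are indexed by $\cX_1$, and $\pi\in\mathbb R^q$. With $M=3KnN$, define the integer matrix $Y_0$ by
\begin{equation}\label{eq:Y0}
\begin{split}
w^\top Y_0w={}&M\|u-H^\top y\|^2+M\|\alpha-M\beta\|^2-2M\sum_g\beta_g\langle b_g,y\rangle+3\|w\|^2\\
&+2M\langle(u,y),P\pi\rangle+M^2d^2\|\pi\|^2 .
\end{split}
\end{equation}
The $q\times q$ zero--one matrix $P$ serves only to use up degree budget. In the support of the first line, each coordinate of $(u,y)$ has degree at most $K^2+K+1$. Number these coordinates by $\mathbb Z_q$, and put ones in row $i$ of $P$ at columns $i+1,\dots,i+c_i$. Choose $c_i\le d$ so that, in the support of $Y_0$,
\begin{equation}\label{eq:slack}
\text{every $u$-coordinate has degree $d-1$ and every $y$-coordinate has degree $d$.}
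\end{equation}
This is possible because $q\ge d\ge K^2+K+2$. Every row and column of $P$ has at most $d$ ones, so $\|P\|_2\le d$ and the $\pi$-coordinates have degree at most $d$. The degrees of $\alpha_g$ and $\beta_g$ are $1$ and $N+1$. All off-diagonal entries of $Y_0$ are multiples of $M$.

A \emph{selection} $\bt=(t_g)_{g\in\cX_1}$ assigns to each $g$ a triple containing it; the triples may overlap. Define $\Gamma_\bt$ by
\[
w^\top\Gamma_\bt w=2\sum_g\alpha_g\langle\chi_{t_g},u\rangle,\qquad\text{so that}\quad\|\Gamma_\bt\|_F=\sqrt{6nN}.
\]
Its support consists of one star with $3N$ leaves at each $\alpha_g$.

\begin{lemma}\label{lem:yes}
For every selection, $Y_0+\Gamma_\bt\succeq I$. If $\bt$ is a matching, then $Y_0+\Gamma_\bt\in\cS_d^+$.
\end{lemma}

\begin{proof}
Put $\rho=u-H^\top y$ and $\sigma=\alpha-M\beta$. Since $H\chi_{t_g}=b_g$,
\begin{align*}
w^\top\Gamma_\bt w-2M\sum_g\beta_g\langle b_g,y\rangle
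&=2\Big\langle\sum_g\alpha_g\chi_{t_g},\rho\Big\rangle+2\sum_g\sigma_g\langle b_g,y\rangle\\
&\ge-M\|\rho\|^2-M\|\sigma\|^2-\frac{3KN\|\alpha\|^2+N\|y\|^2}M .
\end{align*}
We used that a column of $H$ lies in the support of at most $K$ of the $\chi_{t_g}$, and that the $b_g$ have disjoint supports of size $N$. The last fraction is at most $\|w\|^2$. The second line of \eqref{eq:Y0} is at least $-\|w\|^2$, because $\|P\|_2\le d$. Adding the terms gives $w^\top(Y_0+\Gamma_\bt)w\ge\|w\|^2$.

If $\bt$ is a matching, each $u$-coordinate gains at most one edge and $\alpha_g$ has degree $3N+1\le d$. No other degree changes.
\end{proof}

\begin{lemma}\label{lem:no}
For a deficient instance, $\Delta^+(Y_0)\ge cN^{1/4}\sqrt{nN}$.
\end{lemma}

\begin{proof}
Let $S\in\cS_d^+$ and $Z=S-Y_0$. Since $M\ge N^{1/4}\sqrt{nN}$, we may assume $\|Z\|_F<M$. The support of $S$ then contains that of $Y_0$, and hence that of $Z$. By \eqref{eq:slack}, a $y$-coordinate has no new neighbour in $S$, and a $u$-coordinate has at most one. This has three consequences.
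\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item The $(\alpha,y)$ block of $Z$ is zero.
\item The principal block of $Z$ on the coordinates $(u,y)$ has at most $(K^2+K+3)q\le CnN$ nonzero entries.
\item The rows $x_g$, $g\in\cX_1$, of the $(\alpha,u)$ block of $Z$ have disjoint supports, and $\|x_g\|_0\le d\le3.1N$.
\end{enumerate}

Put $r_g=Hx_g-b_g$. Each $g$ with $\|r_g\|_1\le\eta N$ receives a triple from Lemma~\ref{lem:robust}. These triples form a matching, since two disjoint supports cannot both cover more than half of a group. By deficiency, $\sum_g\|r_g\|_1\ge\epsilon\eta nN$. For a fixed row $i$ of $H$, (c) shows that $(Hx_g)_i\ne0$ for at most $K$ values of $g$, while $(b_g)_i\ne0$ for at most one. Therefore
\begin{equation}\label{eq:resid}
\sum_i\max_g|r_{g,i}|\ge\frac{\epsilon\eta}{K+1}\,nN .
\end{equation}

We test $S$ on a random vector. Let $\alpha_g=\pm N^{1/4}$ with independent uniform signs, and set
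\[
y_i=-\operatorname{sign}\Big(\sum_g\alpha_gr_{g,i}\Big),\qquad u=H^\top y,\qquad\beta=\alpha/M,\qquad\pi=0 .
\]
All entries of $(u,y)$ are at most $K$ in absolute value. Also $\|\beta\|\le1$ and $\|w\|^2\le CnN$. By \eqref{eq:Y0},
\[
w^\top Y_0w=3\|w\|^2-2\sum_g\alpha_g\langle b_g,y\rangle .
\]
The $(\alpha,u)$ block of $Z$ and its transpose contribute $2\sum_g\alpha_g\langle Hx_g,y\rangle$ to $w^\top Zw$. The sum of these two expressions is
\[
3\|w\|^2-2\sum_i\Big|\sum_g\alpha_gr_{g,i}\Big| .
\]
Jensen's inequality gives $\E|\sum_g\alpha_gr_{g,i}|\ge N^{1/4}\max_g|r_{g,i}|$. By \eqref{eq:resid}, the sum has expectation at most $(C-cN^{1/4})nN$.

By (a) and $\pi=0$, three parts of $w^\top Zw$ remain. The $(\alpha,\alpha)$ block has expectation $N^{1/2}\sum_gZ_{\alpha_g\alpha_g}\le\sqrt{nN}\,\|Z\|_F$, because its off-diagonal terms have mean zero. By (b), the principal block on $(u,y)$ contributes at most $C\sqrt{nN}\,\|Z\|_F$. The terms involving $\beta$ contribute at most $2\|\beta\|\,\|w\|\,\|Z\|_F\le C\sqrt{nN}\,\|Z\|_F$. Altogether
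\[
0\le\E\,w^\top Sw\le(C-cN^{1/4})\,nN+C\sqrt{nN}\,\|Z\|_F ,
\]
which proves the claim once $N$ exceeds an absolute constant.
\end{proof}

\subsection{The fourth-root barrier}

\begin{theorem}\label{thm:hard}
There are absolute constants $c_0>0$ and $d_0$, with $c_0d_0^{1/4}\ge2$, such that the following holds. Fix $\gamma\in(0,1)$. Let the budget $d=d(p)$ be computable in time polynomial in $p$ and satisfy $d_0\le d\le p^\gamma$ for all large $p$; any constant $d\ge d_0$ qualifies. Given an integer $\delta\ge1$ and an integer matrix $Y\succeq I$ with entries bounded by a polynomial in $p$, it is NP-hard to distinguish
\[
\Delta^+(Y)\le\delta\qquad\text{from}\qquad\Delta^+(Y)>c_0\,d^{1/4}\,\delta .
\]
Unless $\mathrm P=\mathrm{NP}$, no bracket computable in polynomial time has ratio $c_0d^{1/4}$ on positive definite matrices.
\end{theorem}

\begin{proof}
Take an instance as in (F1) and any selection $\bt_0$. Set $Y=Y_0+\Gamma_{\bt_0}$ and $\delta=\lceil2\sqrt{6nN}\rceil$. By Lemma~\ref{lem:yes}, $Y\succeq I$. If the instance has a perfect matching $\bt$, the same lemma gives $\Delta^+(Y)\le\|\Gamma_{\bt_0}-\Gamma_\bt\|_F\le\delta$. If it is deficient, Lemma~\ref{lem:no} gives
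\[
\Delta^+(Y)\ge\Delta^+(Y_0)-\|\Gamma_{\bt_0}\|_F\ge(cN^{1/4}-\sqrt6)\sqrt{nN}>c_0d^{1/4}\delta
\]
for a suitable $c_0$ and all $d\ge d_0$. We enlarge $d_0$ so that $c_0d_0^{1/4}\ge2$.

The matrix has dimension $2q+2n\le Cnd$. Its entries and its construction time are polynomial in $n$ and $d$. Given $n$, choose a large $p$, polynomial in $n$, with $p^{1-\gamma}\ge Cn$. Run the construction with $d=d(p)$ and append an identity block to reach dimension $p$. This leaves $\Delta^+$ unchanged, because membership in $\cS_d^+$ is preserved by taking principal submatrices and by appending identity blocks.

Finally, a bracket of ratio $c_0d^{1/4}$ has $\Dl\le\delta$ in the first case and $\Dl>\delta$ in the second.
\end{proof}

The testing problems of \citet[Section~6]{FarneA} confine all matrices to a fixed spectral interval. This does not remove the barrier, however short the interval.

\begin{corollary}\label{cor:floor}
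Fix rationals $0<a<b$, and let $\mathcal N=\{S\in\cS_d:aI\preceq S\preceq bI\}$ with $d$ as in Theorem~\ref{thm:hard}. It is NP-hard to approximate $\dist(\Sigma,\mathcal N)$ within a factor $c_0d^{1/4}$ for rational $\Sigma$ with $aI\preceq\Sigma\preceq bI$.
\end{corollary}

\begin{proof}
Take $\Sigma=aI+tY$, with $Y$ from the theorem and $t=(b-a)/(2\lceil\|Y\|_F\rceil)$. Since $\mathcal N\subseteq aI+\cS_d^+$, we have $\dist(\Sigma,\mathcal N)\ge t\Delta^+(Y)$. A point $S^*$ attaining $\Delta^+(Y)$ satisfies $\|S^*\|_F\le2\|Y\|_F$. Hence $aI+tS^*\in\mathcal N$, and equality holds.
\end{proof}

\section{A certificate of matching order}\label{sec:upper}

Let $\mathcal Z_d$ be the set of edge weights $z_e\in[0,1]$ with $\sum_{e\ni i}z_e\le d$ at every vertex $i$. With the conventions $0/0=0$ and $s^2/0=\infty$ for $s\ne0$, define
\begin{equation}\label{eq:relax}
f_Y(S,z)=\|Y-S\|_F^2+2\sum_e\Big(\frac{S_e^2}{z_e}-S_e^2\Big),\qquad
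\Phi(Y)^2=\min_{S\succeq0,\ z\in\mathcal Z_d}f_Y(S,z).
\end{equation}
The contribution of an edge is $2(Y_e^2-2Y_eS_e+S_e^2/z_e)$, which is jointly convex. Replacing $S_e^2/z_e$ by a variable $t_e$ with $\left(\begin{smallmatrix}t_e&S_e\\S_e&z_e\end{smallmatrix}\right)\succeq0$ turns \eqref{eq:relax} into a semidefinite programme. The minimum is attained, since $f_Y$ is lower semicontinuous with bounded sublevel sets. If $z$ is the indicator of the support of $S$, then $f_Y(S,z)=\|Y-S\|_F^2$. Hence $\Phi\le\Delta^+$.

To round a solution we keep each edge with probability $z_e$. This disturbs both semidefiniteness and the degree constraints. The next two subsections bound the cost of each disturbance.

\subsection{The diagonal cost of random signs}

For a rectangular matrix $A$, let $\nrm A=\max\{x^\top Ay:\|x\|_4\le1,\ \|y\|_4\le1\}$. We use the real Grothendieck inequality in the following form \citep{Pisier2012}: for any real array $(a_{ij})$ and unit vectors $v_i,v_j'$,
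\[
\sum_{i,j}a_{ij}\langle v_i,v'_j\rangle\le2\max_{\sigma_i,\sigma'_j=\pm1}\sum_{i,j}a_{ij}\sigma_i\sigma'_j .
\]

\begin{lemma}\label{lem:groth}
For $A\in\Sym^p$, $\nu(A)\le2\nrm A$.
\end{lemma}

\begin{proof}
Let $0\le t<\nu(A)$. The compact convex set $\{A+\Lambda:\Lambda\text{ diagonal},\ \|\Lambda\|_F\le t\}$ misses the positive semidefinite cone. By separation, some $Z\succeq0$ has negative inner product with all its elements. Normalise $\sum_iZ_{ii}^2=1$ and take $\Lambda_{ii}=tZ_{ii}$, which gives $t<-\sum_{i,j}A_{ij}Z_{ij}$. Write $Z_{ij}=s_is_j\langle v_i,v_j\rangle$ with unit vectors $v_i$ and $s_i=Z_{ii}^{1/2}$, so that $\|s\|_4=1$. Grothendieck's inequality with $a_{ij}=-A_{ij}s_is_j$ yields $t<2\nrm A$.
\end{proof}

\begin{lemma}\label{lem:signs}
Let $D\ge1$ and let $A\in\cS_D$ have zero diagonal. Obtain $G$ from $A$ by multiplying each $A_e$ by an independent uniform sign. Then $\E\,\nu(G)^2\le C\sqrt D\,\|A\|_F^2$.
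\end{lemma}

\begin{proof}
First consider an $m\times n$ matrix $B$ with entries $\pm a_{ij}$ and independent signs, whose rows have norm at most $a$ and whose columns have norm at most $b$. For $x,y$ in the unit balls of $\ell_4$,
\[
\sum_{i,j}a_{ij}^2x_i^2y_j^2\le\Big(\sum_{i,j}a_{ij}^2x_i^4\Big)^{1/2}\Big(\sum_{i,j}a_{ij}^2y_j^4\Big)^{1/2}\le ab .
\]
These balls have $1/4$-nets, in their own norm, of sizes at most $9^m$ and $9^n$. The norm $\nrm B$ is at most twice the maximum of $x^\top By$ over the nets. Hoeffding's inequality gives $\mathbb P(\nrm B^2>8abt)\le9^{m+n}e^{-t}$, and integration gives
\begin{equation}\label{eq:block}
\E\nrm B^2\le26\,ab\,(m+n).
\end{equation}

Now order the coordinates so that the row norms $r_i$ of $A$ are nonincreasing. Let $U$ be the strictly upper triangular part of $G$. By Lemma~\ref{lem:groth}, $\nu(G)\le4\nrm U$. For $s\in\mathbb Z$ put
\[
V_s=\{i:2^{s-1}<r_i\le2^s\},\qquad\phi_s=4^s|V_s|,\qquad\text{so that}\quad\sum_s\phi_s\le4\|A\|_F^2 .
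\]
Let $U_{s,j}$ be the part of $U$ with rows in $V_s$ and columns in $V_{s-j}$, and let $U_j=\sum_sU_{s,j}$. Then $U=\sum_{j\ge0}U_j$. For fixed $j$ the blocks have disjoint row sets and disjoint column sets, so H\"older's inequality with exponents $2,4,4$ gives $\nrm{U_j}^2\le\sum_s\nrm{U_{s,j}}^2$.

We apply \eqref{eq:block} to $U_{s,j}$ in two ways, both with $m=|V_s|$ and $b=2^{s-j}$. Taking $a=2^s$ and $n=|V_{s-j}|$ gives
\[
ab(m+n)=2^{-j}\phi_s+2^j\phi_{s-j}.
\]
Alternatively, each row has at most $D$ nonzero entries, each at most $2^{s-j}$ in absolute value. After deleting zero columns we may take $a=\sqrt D\,2^{s-j}$ and $n\le D|V_s|$, which gives
\[
ab(m+n)\le2D^{3/2}4^{-j}\phi_s .
\]
Summing over $s$ yields $\E\nrm{U_j}^2\le C\|A\|_F^2\min\{2^j,D^{3/2}4^{-j}\}$. By Minkowski's inequality,
\[
\big(\E\nrm U^2\big)^{1/2}\le C\|A\|_F\sum_{j\ge0}\min\{2^{j/2},D^{3/4}2^{-j}\}\le CD^{1/4}\|A\|_F ,
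\]
since the series is geometric on each side of $2^j=\sqrt D$.
\end{proof}

\subsection{Trimming to the degree budget}

Let $\xi_e$ be independent Bernoulli variables with means $q_e$, where $q\in\mathcal Z_D$ for an integer $D\ge1$. Let $\omega_e\ge0$ be deterministic \emph{priorities}. At each vertex $i$, list the edges $e\ni i$ with $\xi_e=1$ by decreasing priority, breaking ties by a fixed order. Set $k_i(e)=k$ if $e$ is in position $D+k$ with $k\ge1$, and $k_i(e)=0$ otherwise.

The \emph{trimmed set} $F$ consists of the edges with $k_i(e)>0$ at some endpoint. The selected edges outside $F$ form a graph of maximum degree at most $D$. For a deterministic family $c=(c_e)$ write
\[
Q(c)=\E\sum_i\sum_{e\ni i}k_i(e)\,c_e^2 .
\]

\begin{lemma}\label{lem:trim}
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item $\E\sum_i\sum_{e\ni i}k_i(e)\,\omega_e\le2\sum_e\omega_eq_e(1-q_e)$.
\item If $R$ is a random symmetric matrix with zero diagonal and $|R_e|\le|c_e|1_{\{e\in F\}}$, then
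\[
\E\|R\|_F^2\le2Q(c),\qquad\E\,\nu(R)^2\le6\sqrt{D+1}\;Q(c).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Fix $i$, and let $n(t)$ count the selected edges at $i$ with priority above $t$. They come first in the list, so their values of $k_i$ sum to $1+\dots+[n(t)-D]_+\le[n(t)-D]_+^2$. Since $\E\,n(t)\le D$, we have $\E[n(t)-D]_+^2\le\operatorname{Var}n(t)$. Integrating,
\[
\E\sum_{e\ni i}k_i(e)\omega_e\le\int_0^\infty\operatorname{Var}n(t)\,dt=\sum_{e\ni i}\omega_eq_e(1-q_e).
\]
Now sum over $i$.

(ii) The first bound holds because every $e\in F$ has $k_i(e)\ge1$ at some endpoint. For the second, write $k_{ij}=k_i(\{i,j\})$. In the next three displays, sums over pairs or neighbours run over the ordered pairs $(i,j)$ with $k_{ij}>0$. Put $\tau_{ij}=(D+1)^{1/4}k_{ij}^{-1/2}$. For every $x$,
\[
-x^\top Rx\le\sum_{(i,j)}2|c_{ij}x_ix_j|\le\sum_{(i,j)}|c_{ij}|\big(\tau_{ij}x_i^2+\tau_{ij}^{-1}x_j^2\big).
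\]
Hence $\nu(R)\le\|\lambda\|+\|\mu\|$, where $\lambda_i=\sum_j|c_{ij}|\tau_{ij}$ and $\mu_j=\sum_i|c_{ij}|/\tau_{ij}$. For fixed $i$ the positive $k_{ij}$ are distinct integers, so Cauchy--Schwarz gives
\[
\lambda_i^2\le\sqrt{D+1}\,\Big(\sum_jk_{ij}^{-2}\Big)\sum_jk_{ij}c_{ij}^2\le\frac{\pi^2}6\sqrt{D+1}\,\sum_jk_{ij}c_{ij}^2 .
\]
With $n_j$ the number of selected edges at $j$, it also gives
\[
\mu_j^2\le\frac{n_j}{\sqrt{D+1}}\sum_ik_{ij}c_{ij}^2 .
\]
The variable $k_{ij}$ depends only on the edges at $i$. Moreover $n_j\le1+\sum_{l\ne i,j}\xi_{\{j,l\}}$, and this bound is independent of those edges and has mean at most $D+1$. Thus $\E[n_jk_{ij}]\le(D+1)\E k_{ij}$, and $\E\|\mu\|^2\le\sqrt{D+1}\,Q(c)$. Minkowski's inequality and $(1+\pi/\sqrt6)^2<6$ finish the proof.
\end{proof}

Part (i) charges trimming to the variances $q_e(1-q_e)$ rather than to the means. This matters because edges with $z_e$ near $1$ may carry entries far larger than the margin.

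\begin{lemma}\label{lem:sample}
Let $z\in\mathcal Z_d$, and let $\xi_e$ be independent Bernoulli variables with means $z_e$. Let $W\in\Sym^p$ have zero diagonal and entries $W_e=c_e(\xi_e-z_e)$, with $c$ deterministic. Then $\E\,\nu(W)^2\le C\sqrt d\;\E\|W\|_F^2$.
\end{lemma}

\begin{proof}
Put $V=\E\|W\|_F^2=2\sum_ec_e^2z_e(1-z_e)$, and let $W'$ be an independent copy of $W$. Since $\nu^2$ is convex, $\E\,\nu(W)^2\le\E\,\nu(W-W')^2$. The entries of $W-W'$ have the joint law of $\sigma_ec_e\tilde\xi_e$, where the $\sigma_e$ are uniform signs, the $\tilde\xi_e$ are Bernoulli with means $q_e=2z_e(1-z_e)$, and all are independent. Note that $q\in\mathcal Z_{2d}$.

Trim $\tilde\xi$ with $D=2d$ and priorities $c_e^2$. This splits the matrix as $G+R$, with $R$ supported on the trimmed set and $G\in\cS_{2d}$. Lemma~\ref{lem:trim} gives $Q(c)\le2V$ and $\E\,\nu(R)^2\le12\sqrt{2d+1}\,V$. Trimming does not depend on the signs, so Lemma~\ref{lem:signs} applies conditionally on $\tilde\xi$. It gives $\E\,\nu(G)^2\le C\sqrt d\,\E\|G\|_F^2$, and $\E\|G\|_F^2\le2V$. Subadditivity of $\nu$ completes the proof.
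\end{proof}

\subsection{The rounding theorem}

Let $S\succeq0$ and $z\in\mathcal Z_d$, with $S_e=0$ whenever $z_e=0$, and put $c_e=S_e/z_e$. The \emph{rounding} $\widehat S$ of $(S,z)$ is obtained as follows.
\begin{enumerate}[leftmargin=1.5em]
\item Draw independent Bernoulli variables $\xi_e$ with means $z_e$. Let $X$ have the diagonal of $S$ and off-diagonal entries $X_e=c_e\xi_e$.
\item Trim with $D=d$ and priorities $c_e^2$. Let $R$ be the part of $X$ on the trimmed set.
\item Return $\widehat S=X-R+\Lambda$, where the diagonal matrix $\Lambda$ attains $\nu(X-R)$.
\end{enumerate}
Every outcome lies in $\cS_d^+$. The procedure does not refer to $Y$, and since $\E X=S$,
\begin{equation}\label{eq:unbiased}
\E\|Y-X\|_F^2=f_Y(S,z)\qquad\text{for every }Y\in\Sym^p .
\end{equation}

\begin{theorem}\label{thm:round}
There is an absolute constant $C_0\ge1$ such that, for all $p$, all $d\ge1$, all $(S,z)$ as above and all $Y\in\Sym^p$,
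\[
\E\|Y-\widehat S\|_F^2\le C_0^2\sqrt d\;f_Y(S,z).
\]
Consequently $\Phi(Y)\le\Delta^+(Y)\le C_0\,d^{1/4}\,\Phi(Y)$.
\end{theorem}

\begin{proof}
Put $W=X-S$ and $V=\E\|W\|_F^2=2\sum_ec_e^2z_e(1-z_e)\le f_Y(S,z)$. Since $X-R=S+W-R$ and $\nu(S)=0$,
\begin{equation}\label{eq:four}
\|Y-\widehat S\|_F\le\|Y-X\|_F+\|R\|_F+\nu(-R)+\nu(W).
\end{equation}
Lemma~\ref{lem:trim}(i) gives $Q(c)\le V$. By \eqref{eq:unbiased}, Lemma~\ref{lem:trim}(ii) and Lemma~\ref{lem:sample}, the four terms have second moments at most
\[
f_Y(S,z),\qquad2V,\qquad6\sqrt{d+1}\,V,\qquad C\sqrt d\,V .
\]
This proves the first claim. For the second, round a minimiser of \eqref{eq:relax} and use $\Delta^+(Y)\le\|Y-\widehat S\|_F$.
\end{proof}

\begin{remark}[finite precision]
Let $Y$ be rational with encoding length $\ell$. Membership in $\cS_d^+$ can be checked exactly. If it fails, either a nonzero entry must be removed or $Y$ has a negative eigenvalue. Thus $\Delta^+(Y)$, and hence $\Phi(Y)$, is at least $2^{-\operatorname{poly}(\ell)}$.

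At an optimum of \eqref{eq:relax} we have $\|S\|_F\le2\|Y\|_F$ and $t_e\le5\|Y\|_F^2$, and the point $S=I$, $z_e=1/(2p)$, $t_e=1$ is strictly feasible. The ellipsoid method therefore finds, in polynomial time, a feasible point within $2^{-\operatorname{poly}(\ell)}$ of the optimal value \citep{GLS1988}; the same holds for $\nu$. At the price of a larger absolute constant, the numerical bracket is thus computable in deterministic polynomial time. By Markov's inequality, repeated rounding finds an explicit matrix of $\cS_d^+$ certifying a ratio $Cd^{1/4}$ in expected polynomial time.
\end{remark}

\begin{proposition}\label{prop:gap}
For every $d\ge d_0$ there is $Y\succ0$ of dimension at most $Cd$ with $\Delta^+(Y)>c_0d^{1/4}\Phi(Y)$.
\end{proposition}

\begin{proof}
Use the construction of Section~\ref{sec:hard} with $n=2$ and the triples $(1,1,1)$, $(1,2,2)$, $(2,1,2)$, $(2,2,1)$. Any two triples meet, so the instance is deficient. Let $\bt,\bt'$ be selections that together use each triple once, and let $Y=Y_0+\Gamma_\bt$ and $Y'=Y_0+\Gamma_{\bt'}$. The proof of Theorem~\ref{thm:hard} gives $\Delta^+(Y)>c_0d^{1/4}\delta$.

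Take $S=(Y+Y')/2\succeq0$, and let $z$ be the average of the indicators of the supports of $Y$ and $Y'$. Every element lies in two triples, so each $u$-coordinate has $z$-degree at most $d$, and $z\in\mathcal Z_d$. By convexity, $f_Y(S,z)\le\frac12\|Y-Y'\|_F^2\le\delta^2$.
\end{proof}

\subsection{Several matrices with one support}

Let $\mu$ be a probability measure on a finite set $\mathcal U$. Give fields $Y=(Y(u))_{u\in\mathcal U}$ the squared norm $\sum_u\mu(u)\|Y(u)\|_F^2$, as in \citet[Section~4.4]{FarneA}. Let $\Delta^+_{\rm sh}(Y)$ be the distance to the fields of positive semidefinite matrices whose supports all lie in one graph of maximum degree at most $d$. Let $\Phi_{\rm sh}(Y)^2$ be the minimum of $\sum_u\mu(u)f_{Y(u)}(S(u),z)$ over $S(u)\succeq0$ and a common $z\in\mathcal Z_d$.

\begin{proposition}\label{prop:field}
$\Phi_{\rm sh}(Y)\le\Delta^+_{\rm sh}(Y)\le Cd^{1/4}\Phi_{\rm sh}(Y)$, whatever the size of $\mathcal U$.
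\end{proposition}

\begin{proof}
Discard points of mass zero. The lower bound follows by taking $z$ to be an indicator. For the upper bound, round all the optimal $S(u)$ with the same variables $\xi_e$ and the common priorities $\omega_e=\sum_u\mu(u)c_e(u)^2$. The resulting supports lie in one graph of maximum degree at most $d$. With $V(u)$ as in the proof of Theorem~\ref{thm:round}, Lemma~\ref{lem:trim}(i) gives $\sum_u\mu(u)Q(c(u))\le\sum_u\mu(u)V(u)$. Apply \eqref{eq:unbiased}, \eqref{eq:four}, Lemma~\ref{lem:trim}(ii) and Lemma~\ref{lem:sample} at each $u$, and average the second moments.
\end{proof}

\section{Consequences for inference}\label{sec:stat}

The certificate can be applied to any estimate $\widehat Y\in\Sym^p$ of a covariance matrix $\Sigma$. No sparsity of $\Sigma$ is assumed.

\begin{proposition}\label{prop:oracle}
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item If $\|\widehat Y-\Sigma\|_F\le\varepsilon$, then $\widehat\Delta=\Phi(\widehat Y)-\varepsilon$ satisfies
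\[
\frac{\Delta^+(\Sigma)}{C_0d^{1/4}}-2\varepsilon\le\widehat\Delta\le\Delta^+(\Sigma).
\]
\item Let $\widehat S\in\cS_d^+$ be the rounding of a minimiser $(S,z)$ of $f_{\widehat Y}$. With expectation over the rounding only,
\[
\big(\E\|\widehat S-\Sigma\|_F^2\big)^{1/2}\le C_0d^{1/4}\Big\{\Delta^+(\Sigma)+2\sqrt{p(2d+1)}\,\|\widehat Y-\Sigma\|_{\max}\Big\}.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Combine Theorem~\ref{thm:round} with $|\Delta^+(\widehat Y)-\Delta^+(\Sigma)|\le\varepsilon$.

(ii) Let $S^*$ attain $b=\Delta^+(\Sigma)$, and put $a^2=f_\Sigma(S,z)$. Optimality and \eqref{eq:unbiased} give $\E\|\widehat Y-X\|_F^2\le\|\widehat Y-S^*\|_F^2$. Expanding both sides about $\Sigma$,
\[
a^2-b^2\le2\|\widehat Y-\Sigma\|_{\max}\;\E\sum_{i,j}|X_{ij}-S^*_{ij}| .
\]
The expected number of nonzero entries of $X-S^*$ is at most $p(2d+1)$, and $(\E\|X-S^*\|_F^2)^{1/2}\le a+b$. By Cauchy--Schwarz, the expectation in the display is at most $\sqrt{p(2d+1)}\,(a+b)$. Hence $a\le b+2\sqrt{p(2d+1)}\,\|\widehat Y-\Sigma\|_{\max}$. Apply Theorem~\ref{thm:round} with $Y=\Sigma$.
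\end{proof}

We do not claim that the remainder terms are optimal. The factor attached to $\Delta^+(\Sigma)$ is of optimal order, even if the remainder may grow like any power of $p$. Below, a procedure is \emph{efficient} if it is a randomised polynomial-time algorithm that receives the observations rounded to polynomially many binary digits.

\begin{proposition}\label{prop:stat}
Fix $d\ge d_0$ and $k\ge1$, and put $\theta=c_0d^{1/4}/2$ and $\varepsilon=kp^k\|\Sigma\|_2/\sqrt T$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, neither of the following can be produced efficiently from $T$ independent $N(0,\Sigma)$ observations, with probability at least $2/3$, for all $p$, $T$ and $\Sigma\succ0$:
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item a number $\widehat\Delta$ with $\Delta^+(\Sigma)/\theta-\varepsilon\le\widehat\Delta\le\Delta^+(\Sigma)$;
\item a matrix $\widehat S\in\cS_d^+$ with $\|\widehat S-\Sigma\|_F\le\theta\Delta^+(\Sigma)+\varepsilon$.
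\end{enumerate}
\end{proposition}

\begin{proof}
Given $(Y,\delta)$ from Theorem~\ref{thm:hard}, take $\Sigma=Y$. Its entries are polynomially bounded, so a polynomial $T$ makes $\varepsilon\le1\le\delta$. Since also $Y\succeq I$, the rounded sample can be simulated in polynomial time to within total variation $1/10$.

Suppose the procedure succeeds. In case (i), $\widehat\Delta\le\delta$ if $\Delta^+(Y)\le\delta$, whereas $\widehat\Delta>2\delta-1\ge\delta$ if $\Delta^+(Y)>2\theta\delta$. In case (ii), $\|\widehat S-Y\|_F\le\theta\delta+1\le2\theta\delta$ in the first situation, because $\theta\ge1$. In the second, $\|\widehat S-Y\|_F\ge\Delta^+(Y)>2\theta\delta$. Either procedure therefore decides the NP-hard problem with probability at least $2/3-1/10>1/2$.
\end{proof}

The obstruction is purely computational. The exact projection of $\widehat Y$ onto $\cS_d^+$ has error at most $\Delta^+(\Sigma)+2\|\widehat Y-\Sigma\|_F$. If either the degree budget or semidefiniteness is dropped, the analogous bound with leading constant one is attained in polynomial time.

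\section{Open problems}\label{sec:open}

The constants have not been optimised, and Theorem~\ref{thm:hard} says nothing for $2\le d<d_0$. For covariance input the margin is computable exactly when $d=1$. We do not know the least $d$ at which exact computation becomes NP-hard.

The reduction depends on the exact budget, through the single unit of support slack in \eqref{eq:slack}. It leaves open whether a matrix of $\cS_{2d}^+$ within a constant multiple of $\dist(Y,\cS_d^+)$ can be found efficiently.

The hard matrices for $\cS_d^+$ have polynomially bounded but growing condition number. Corollary~\ref{cor:floor} gives well-conditioned hard inputs only when the competitor obeys the same eigenvalue floor as the input. Whether a constant ratio is possible for $\cS_d^+$ itself on inputs of bounded condition number remains open.

\end{document}
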